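# Limit Laws for Volumetric Controllability Allocation Scores of Heat Equations with Many Target Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Volumetric controllability allocation scores (V-CASs) divide an actuation budget so as to maximize the reachable volume of $r$ target outputs. For a distributed system, $r$ is a truncation level, and the objective diverges as $r\to\infty$. We identify the limit of the scores for constant-coefficient advection–diffusion on $\mathbb R^d$ with positive diffusivity. The target region $E$ is compact, satisfies a cone condition, and is disjoint from the actuator set $K$. The targets are the leading Gramian modes on $E$, or any subspaces that retain their reachable log-volume to leading order.

If $K$ is convex with nonempty interior, or is a spherical shell around $E$, the V-CASs converge weakly to a probability measure on $\partial K$. This measure is the projection of the boundary Monge–Ampère measure of a condenser in $\mathbb C^d$. The best attainable $r$th Gramian eigenvalue is $\exp(-(2+o(1))(d!\,r/\operatorname{Cap})^{1/d})$, where $\operatorname{Cap}$ is the capacity of that condenser. If $K$ is finite, $d\ge2$, and $E$ has connected interior, the limiting shares are given by complete elliptic integrals. In all three cases the limit is independent of the horizon, diffusivity, drift, and damping.

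## 1. Introduction

Heaters are usually installed to shape a temperature field over a region. A numerical design describes that field by finitely many outputs, and the recommended actuator shares depend on how many are retained. The shares can be regarded as a property of the distributed system only if they stabilize as the description is refined.

Controllability scores were introduced for finite networks by Sato and Terasaki (2024). The volumetric score is a D-optimal design for the controllability Gramian (Sato, 2026). Two extensions to infinite dimensions have been proposed. Nakabe and Sato (2025) maximize the product of the $r$ largest Gramian eigenvalues, and keep $r$ finite because their objective diverges as $r\to\infty$. Inoue and Sato (2026) prescribe $r$ target outputs and analyze the resulting controllability allocation scores under mesh refinement, again for fixed $r$. Modal limits for a different, worst-case criterion at small horizons are studied by Trélat and Zuazua (2026).

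Letting $r$ grow requires sharp information on very small Gramian eigenvalues. General smoothing estimates give stretched-exponential upper bounds (Grubišić and Kressner, 2014; Koch et al., 2021). The allocation, however, is determined by the exact constant in the exponent and by its response to a local change of actuator gain.

We obtain both from complex analysis. Reachable states of the heat equation extend holomorphically to a square in dimension one (Dardé and Ervedoza, 2018; Hartmann and Orsoni, 2021). Strohmaier and Waters (2022) identified the corresponding domain in higher dimensions and proved a near converse for balls. Widths of classes of holomorphic functions are governed by a Monge–Ampère capacity, by the solution of Kolmogorov's problem due to Zakharyuta and Nivoche (Nivoche, 2004; Bandtlow and Nivoche, 2022; Finski, 2026).

The closest result on optimal allocations is the convergence of D-optimal polynomial designs to an equilibrium measure (Bloom et al., 2010). It rests on the variational method of Berman and Boucksom (2010) and Berman et al. (2011), whose convexity argument we borrow. Their theorems concern polynomials or sections of a line bundle evaluated on the design set. Here the design variables are source positions and times, and the relevant measure lives on a complex boundary away from both actuators and targets.

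The main contributions are as follows. They concern constant-coefficient equations on $\mathbb R^d$ in the three geometries of Assumption 2.1.

1. We determine the exact exponential decay rate of the Gramian eigenvalues and show that no allocation improves it.
2. For convex actuator regions and enclosing spherical shells, we prove that V-CASs for the leading Gramian modes converge to a measure on the actuator boundary, and we identify it. Maximizers of the eigenvalue-product criterion have the same limit.
3. For any finite set of point actuators in dimension at least two, we give the limit in closed form. We also compute it for a small target near a flat wall.

This paper is organized as follows. Section 2 formulates the problem, and Section 3 constructs the limit allocation. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the Appendix.

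**Notation.** We write $z=x+iy\in\mathbb C^d$, $z^2=\sum_jz_j^2$, and
$$\ell_k(z):=(z-k)^2,\qquad \operatorname{Re}\ell_k(z)=|x-k|^2-|y|^2\qquad(k\in\mathbb R^d).$$
The probability measures on $K$ form the set $\mathcal P(K)$, and weak convergence is tested against bounded continuous functions. A convex body is a compact convex set with nonempty interior. We abbreviate plurisubharmonic to psh and set $dd^c=(i/\pi)\partial\bar\partial$. The square-integrable holomorphic functions on $\Omega$ form the space $A^2(\Omega)$.

For a compact operator $A$ and real $n$, let $N(A,n)$ count the singular values of $A$ exceeding $e^{-n}$. This is the largest dimension of a subspace whose nonzero vectors satisfy $\|A\alpha\|>e^{-n}\|\alpha\|$. Real Hilbert spaces are complexified when needed.

## 2. Problem Formulation

We first define the system and its scores, and then record an optimality condition.

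### 2.1. Controllability allocation problem

Fix $T,\kappa>0$, $v\in\mathbb R^d$, and $\gamma\in\mathbb R$. For a closed actuator set $K$ and an allocation $p\in\mathcal P(K)$, consider
$$\partial_t\theta=\kappa\Delta\theta-v\cdot\nabla\theta-\gamma\theta+u(t,\cdot)\,p\quad\text{in }\mathbb R^d,\qquad\theta(0)=0, \tag{1}$$
with control energy $\int_0^T\!\int_K|u|^2\,dp\,dt$. For $p=\sum_ip_i\delta_{k_i}$, this is the forcing $\sum_i\sqrt{p_i}\,u_i(t)\delta_{k_i}$ with energy $\sum_i\|u_i\|^2$. The output is $\theta(T)|_E\in L^2(E)$.

**Assumption 2.1 (Geometry).** The target region $E$ is nonempty, compact, and disjoint from $K$. It satisfies the cone condition that each of its points lies in a convex body contained in $E$. One of the following holds.

- **(G1)** $K$ is convex with nonempty interior, and possibly unbounded.
- **(G2)** $K=\{1\le|k|\le R_1\}$ with $R_1>1$, and $E$ lies in the open unit ball.
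- **(G3)** $d\ge2$, $K=\{k_1,\dots,k_m\}$, and $E$ has connected interior.

Set $d_*:=d$ in (G1) and (G2), and $d_*:=1$ in (G3).

In Duhamel's formula, substitute $\tau=1/(4\kappa(T-t))$ and put $\tau_0=1/(4\kappa T)$. After a unitary rescaling of the control, the reachability operator $R_p:L^2(d\tau\,dp)\to L^2(E)$ is
$$R_p\alpha=\int_K\int_{\tau_0}^\infty g_{\tau,k}\,\alpha(\tau,k)\,d\tau\,dp(k),\qquad
g_{\tau,k}(z)=a(\tau)\,e^{v\cdot(z-k)/(2\kappa)}e^{-\tau\ell_k(z)}. \tag{2}$$
Here $a(\tau)$ lies between two positive multiples of $\tau^{d/2-1}$. Since $\ell_k\ge c(1+|k|^2)$ on $E$, the operators $R_p$ are compact and uniformly bounded.

Let $\lambda_1(p)\ge\lambda_2(p)\ge\cdots$ be the eigenvalues of the Gramian $G(p):=R_pR_p^*$. For an $r$-dimensional target space $V\subset L^2(E)$ with orthogonal projection $P_V$, put $G_V(p):=P_VG(p)|_V$. A *V-CAS for $V$* solves
$$\text{maximize }\ \det G_V(p)\qquad\text{subject to }\ p\in\mathcal P(K),\quad G_V(p)\succ0. \tag{3}$$
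For finite $K$, this is the matrix problem of Inoue and Sato (2026) with point actuators. A *spectral score of order $r$* maximizes $\prod_{j\le r}\lambda_j(p)$, the criterion of Nakabe and Sato (2025).

The reference allocation $p^0$ is uniform if $K$ is compact, and proportional to $e^{-|k|}dk$ otherwise. The *principal target space* $V_r^0$ is spanned by the first $r$ eigenfunctions of $G(p^0)$. Theorem 4.2 shows that all $\lambda_j(p^0)$ are positive.

### 2.2. Existence and optimality

When $G_V(p)\succ0$, define the *leverage measure*
$$\beta_{V,p}(d\tau,dk):=\frac1r\big\langle G_V(p)^{-1}P_Vg_{\tau,k},\,P_Vg_{\tau,k}\big\rangle\,d\tau\,dp(k).$$
It is a probability measure.

**Proposition 2.2 (Optimality; adapted from Kiefer and Wolfowitz, 1960).** Problem (3) has a solution whenever it is feasible. Every solution $p$ equals the $k$-marginal of $\beta_{V,p}$. Spectral scores exist, and each is a V-CAS for the span of its own first $r$ eigenfunctions.

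*Proof.* The map $k\mapsto G(\delta_k)$ is norm continuous and vanishes at infinity. Both objectives are therefore continuous on the vaguely compact set of subprobability measures. By homogeneity, a maximizer has mass one.

For bounded $\varphi$, differentiate $\log\det G_V$ along $e^{s\varphi}p/\int e^{s\varphi}dp$ at $s=0$. At a maximizer this gives $\int\varphi\,d\beta_{V,p}=\int\varphi\,dp$. The last assertion follows from $\det G_V(p')\le\prod_{j\le r}\lambda_j(p')$. ∎

## 3. Construction of the Limit Allocation

### 3.1. Condensers

We call $(E,\Omega)$ a *condenser* if the following hold:

- $\Omega\subset\mathbb C^d$ is open, biholomorphic to a bounded open set, and has a negative continuous psh exhaustion.
- $E\subset\Omega\cap\mathbb R^d$ is compact, satisfies the cone condition, and meets every component of $\Omega$.

Its extremal function and capacity are
$$U:=\sup\{w\text{ psh on }\Omega:\ w\le0,\ w|_E\le-1\},\qquad \operatorname{Cap}(E,\Omega):=\int_\Omega(dd^cU)^d.$$
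We use the standard theory of Bedford and Taylor (1982); see Klimek (1991). The cone condition makes $E$ regular (Lemma A.1). Hence $U$ is a negative continuous psh exhaustion, $U=-1$ on $E$, the measure $(dd^cU)^d$ is supported on $E$, and $0<\operatorname{Cap}<\infty$.

For $-1<t<0$, set $\mu_t:=(dd^c\max\{U,t\})^d$ and $\chi_t:=\max\{U,t\}-U$. The measure $\mu_t$ is supported on $\{U=t\}$. The Lelong–Jensen formula (Demailly, 1987) reads
$$\mu_t-(dd^cU)^d=dd^c\chi_t\wedge(dd^cU)^{d-1}. \tag{4}$$
Since $\chi_t$ has compact support, $\int f\,d\mu_t$ is independent of $t$ for pluriharmonic $f$. In particular, $\mu_t$ has mass $\operatorname{Cap}$.

### 3.2. Actuator regions

In (G1) and (G2), let $D$ be the union of those components of
$$\{x+iy:\ |y|<\operatorname{dist}(x,K)\}$$
that meet $E$. Let $\Pi(z)$ be a point of $K$ nearest to $\operatorname{Re}z$. In (G2), $D=\{|x|+|y|<1\}$, and we fix any choice of $\Pi$ on $\{x=0\}$. Put $L:=0$ in (G1) and $L(z):=\log(2/|1+z^2|)$ in (G2).

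**Lemma 3.1 (Boundary measure).** The pair $(E,D)$ is a condenser. Every sequence $t\uparrow0$ has a subsequence along which $\mu_t/\operatorname{Cap}(E,D)$ converges weakly to a probability measure $\mu$ on $\partial D$. Moreover, $\int L\,d\mu<\infty$, and $\Pi$ is continuous at $\mu$-almost every point.

*Proof.* See Appendix A.2.

Define
$$c_*:=\frac{\operatorname{Cap}(E,D)}{d!},\qquad \nu:=\Pi_*\mu\in\mathcal P(\partial K). \tag{5}$$
Theorem 4.4 is proved for an arbitrary subsequential limit $\mu$. It therefore also shows that $\nu=\lim_{t\uparrow0}\Pi_*\mu_t/\operatorname{Cap}(E,D)$.

### 3.3. Point actuators

In (G3), let $\rho_i<\rho_i'$ be the smallest and largest distances from $k_i$ to $E$. With $\mathbf K(q):=\int_0^{\pi/2}(1-q^2\sin^2\phi)^{-1/2}d\phi$, define
$$q_i:=\Big(\frac{\rho_i}{\rho_i'}\Big)^2,\qquad c_i:=\frac{\mathbf K\big(\sqrt{1-q_i^2}\big)}{\pi\,\mathbf K(q_i)},\qquad c_*:=\sum_ic_i,\qquad \nu:=\sum_i\frac{c_i}{c_*}\,\delta_{k_i}. \tag{6}$$

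The number $c_i$ is the capacity of $I_i:=[\rho_i^2,\rho_i'^2]$ in the right half-plane $\mathbb H$. Indeed, the Jacobi function $\rho_i^2\operatorname{sn}(\cdot,q_i)$ maps a rectangle with sides $\mathbf K(q_i)$ and $\mathbf K(\sqrt{1-q_i^2})$ onto the first quadrant. It sends the vertical sides to the positive imaginary axis and to $I_i$, so $U$ is linear on the rectangle. The same modulus governs singular-value bounds for Cauchy matrices (Beckermann and Townsend, 2017).

## 4. Theoretical Analysis

We first count singular values of operators with holomorphic range. We then apply the count to the Gramian and to its response to a change of actuator gains.

### 4.1. Counting estimates

Part 1 below, and part 2 with $\varepsilon=0$, are $L^2$ forms of the known width asymptotics. The first-order estimate (7) is what locates the optimal allocation.

**Proposition 4.1 (Weighted counting).** Let $(E,\Omega)$ be a condenser.

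1. The restriction $J:A^2(\Omega)\to L^2(E)$ satisfies $\liminf_{n\to\infty}n^{-d}N(J,n)\ge\operatorname{Cap}/d!$.
2. Let $H:\Omega\to[0,1]$ be continuous with $-H$ psh. There are numbers $\mathfrak m(s,\varepsilon)$, for $s>0$ and $\varepsilon\ge0$, with the following property. If linear maps $A_n$ from Hilbert spaces to holomorphic functions on $\Omega$ satisfy
$$|A_n\alpha(z)|\le C(z)e^{n\varepsilon H(z)}\|\alpha\|$$
with $C$ locally bounded, then, as operators into $L^2(E)$,
$$\limsup_{n\to\infty}n^{-d}N(A_n,ns)\le\mathfrak m(s,\varepsilon)/d!.$$
Moreover, $\mathfrak m(s,0)=s^d\operatorname{Cap}$, and for every $t\in(-1,0)$,
$$\limsup_{\varepsilon\downarrow0}\frac{\mathfrak m(s,\varepsilon)-\mathfrak m(s,0)}{\varepsilon}\le\frac{d\,s^{d-1}}{1+t}\int H\,d\mu_t. \tag{7}$$

*Proof.* See Appendix A.3.

### 4.2. Gramian eigenvalues

Put $n_r:=(r/c_*)^{1/d_*}$.

**Theorem 4.2 (Exact decay rate).** Under Assumption 2.1,
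$$\lim_{n\to\infty}\frac{N(R_{p^0},n)}{n^{d_*}}=\lim_{n\to\infty}\ \frac{\sup_{p\in\mathcal P(K)}N(R_p,n)}{n^{d_*}}=c_*. \tag{8}$$
Equivalently, both $\log\lambda_r(p^0)$ and $\log\sup_p\lambda_r(p)$ equal $-(2+o(1))\,n_r$.

*Proof.* See Appendix A.4.

Thus an energy budget $\mathcal E\to\infty$ reaches the unit ball of a space of temperature profiles of dimension $(c_*+o(1))(\tfrac12\log\mathcal E)^{d_*}$, and no allocation does better to leading order. Summing over eigenvalues gives
$$\sum_{j\le r}\log\lambda_j(p^0)=-\Big(\frac{2d_*}{d_*+1}+o(1)\Big)\,r\,n_r. \tag{9}$$

### 4.3. Convergence of V-CASs

Call a sequence $(V_r,p_r)$ with $\dim V_r=r$ *efficient* if
$$\log\det G_{V_r}(p_r)\ge\sum_{j\le r}\log\lambda_j(p^0)-o(r^{1+1/d_*}). \tag{10}$$
Write $\beta_r:=\beta_{V_r,p_r}$. A function of $(\tau,k)$ placed to the right of $R_p$ acts by multiplication on the control.

**Lemma 4.3 (Response to a change of gain).** Suppose Assumption 2.1 holds and $(V_r,p_r)$ is efficient. For measurable $0\le\psi_r(\tau,k)\le1$ and $\varepsilon>0$, set
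$$M(s):=\limsup_{r\to\infty}r^{-1}N\big(R_{p_r}e^{n_r\varepsilon\psi_r},\,n_rs\big).$$
Then $M(s)\le(s+\varepsilon)_+^{d_*}$ and
$$\varepsilon\limsup_{r\to\infty}\int\psi_r\,d\beta_r\le\int_{-\varepsilon}^1\big(M(s)-s_+^{d_*}\big)\,ds. \tag{11}$$

*Proof.* See Appendix A.5.

**Theorem 4.4 (Limit law).** Suppose Assumption 2.1 holds, and let $\nu$ be given by (5) or (6).

1. For every efficient sequence, the $k$-marginals of $\beta_r$ converge weakly to $\nu$.
2. If, in addition, each $p_r$ is a V-CAS for $V_r$, then $p_r\to\nu$ weakly.
3. In particular, every sequence of V-CASs for the principal target spaces $V_r^0$ converges weakly to $\nu$. So does every sequence of spectral scores.

*Proof.* See Appendix A.6.

The theorem needs no uniqueness at finite $r$. Part 1 also applies to $(V_r^0,p^0)$, so $\nu$ can be approximated from the reference Gramian without solving an optimization problem.

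The limit depends only on $K$ and $E$. Inoue and Sato (2026) observed that a circulating flow moves the allocation for three targets upstream. For a constant drift and principal targets, any such effect vanishes as $r\to\infty$.

The same limit arises when the numbers of candidates and targets grow together.

**Corollary 4.5 (Finite candidate sets).** Assume (G1) with $K$ compact. Let $K_r\subset K$ be finite sets with $\max_{k\in K}\operatorname{dist}(k,K_r)=o(r^{-2/d})$. Then any maximizers of $\det G_{V_r^0}(p)$ over $\mathcal P(K_r)$ converge weakly to $\nu$.

*Proof.* See Appendix A.7.

## 5. Examples

### 5.1. Two point heaters

Let $E$ be the unit ball in dimension $d\ge2$, with heaters at distances $2$ and $10$ from its center. Then $q_1=1/9$ and $q_2=81/121$, and (6) gives limiting shares of about $0.68$ and $0.32$. The angle between the heaters has no effect. In general, every point heater keeps a positive share, however distant it is. By contrast, the interior of a convex actuator region receives nothing in the limit.

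### 5.2. A small target near a flat wall

**Proposition 5.1 (Wall profile).** Let $d\ge2$ and $K=\{k_1\le0\}$. Let $E_\epsilon=(h,0)+\epsilon E_1$, where $h>0$ and $E_1$ is a convex body with $0$ in its interior. As $\epsilon\downarrow0$, the limit allocations $\nu_\epsilon$ converge in total variation to the probability measure on $\partial K\cong\mathbb R^{d-1}$ with density proportional to
$$\big(2h^2+|k'|^2\big)^{-(3d-1)/2}.$$

*Proof.* See Appendix A.8.

For $d=2$ the density is $3h^4(2h^2+k'^2)^{-5/2}$. Its standard deviation equals the distance $h$ to the wall.

## 6. Conclusion

In three actuator geometries, volumetric scores for the leading Gramian modes of a constant-coefficient heat equation converge as the number of modes grows. A capacity determines how many temperature profiles can be reached with given energy, and its distribution over the actuators determines the limit allocation.

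The results give no convergence rate in $r$. They do not cover average-energy allocations, target sequences violating (10), variable coefficients, bounded rooms, or general nonconvex actuator regions.

## Appendix. Proofs

### A.1. An envelope lemma

**Lemma A.1.** Let $(E,\Omega)$, $H$, $s$, and $\varepsilon$ be as in Proposition 4.1, and put
$$w=w_{s,\varepsilon}:=\sup\{\omega\text{ psh on }\Omega:\ \omega\le\varepsilon H,\ \omega|_E\le-s\}.$$

1. The function $w$ is psh, equals $-s$ on $E$, and satisfies $sU\le w\le sU+\varepsilon H$.
2. Let holomorphic functions $f_n$ satisfy $|f_n|\le C(z)e^{n\varepsilon H}$ with $C$ locally bounded, and $\|f_n\|_{L^2(E)}=O(e^{-ns})$. If $Q$ is continuous and $Q>w$ on a compact subset of $\Omega$, then $|f_n|\le e^{nQ}$ there for large $n$.

*Proof.* We first show that a psh function with $\omega\le-s$ almost everywhere on $E$ satisfies this bound everywhere on $E$. Given $x\in E$, the cone condition and Fubini's theorem give a segment starting at $x$ on which the bound holds almost everywhere. By Wiener's criterion, a subset of full measure in a segment is not thin at the endpoint. Restricting $\omega$ to the complex line containing the segment gives $\omega(x)\le-s$.

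Upper regularization changes a locally bounded supremum or upper limit of psh functions only on a pluripolar set. Such a set has measure zero in $\mathbb R^d$. Hence $w^*\le-s$ on $E$. Also $w^*\le\varepsilon H$ by continuity, so $w=w^*$. The same applies to $U=w_{1,0}$. Now $sU$ competes in the definition of $w$, and $(w-\varepsilon H)/s$ competes in that of $U$. This proves part 1.

If part 2 fails, it fails along a sequence $n_j\ge j$. For each $\eta>0$, the series $\sum_je^{2n_j(s-\eta)}|f_{n_j}|^2$ is integrable on $E$. Thus $\limsup_jn_j^{-1}\log|f_{n_j}|\le-s$ almost everywhere on $E$. By the preceding paragraphs, the regularized upper limit is at most $w$. Hartogs' lemma gives a contradiction. ∎

### A.2. Proof of Lemma 3.1

In (G1), translate so that $K$ contains the ball of some radius $\rho>0$ about $0$. On $D$ we have $|y|<|x|-\rho$, and hence $\operatorname{Re}z^2\ge\rho|z|$. The inversion $z\mapsto z/z^2$ therefore maps $D$ biholomorphically onto a bounded set. The function
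$$\max\Big\{\sup_{k\in K}(-\operatorname{Re}\ell_k),\ -\operatorname{Re}\frac1{1+z^2}\Big\}$$
is a negative continuous psh exhaustion, because its first entry equals $|y|^2-\operatorname{dist}(x,K)^2$.

The function $\log|1+z^2|$ is nonnegative and pluriharmonic on $D$, and tends to infinity with $|z|$. By (4), the measures $\mu_t$ are tight. The projection $\Pi$ is continuous by convexity.

In (G2), $D$ is bounded and $|x|+|y|-1$ is a convex exhaustion. The function $L\ge0$ is pluriharmonic on $D$, so (4) and lower semicontinuity give $\int L\,d\mu<\infty$. Since $L=\infty$ on $\partial D\cap\{x=0\}$, the discontinuities of $\Pi$ are $\mu$-null.

In both cases each compact subset of $D$ misses $\{U=t\}$ for $t$ near $0$. Thus every limit is carried by $\partial D$. ∎

### A.3. Proof of Proposition 4.1

**Lower bound.** We use Bandtlow and Nivoche (2022, Proposition 2.5 of the arXiv version) with an indicator symbol. Let $\Phi$ be bounded, smooth, and strictly psh on a bounded pseudoconvex domain $\Omega$, and let $O\Subset\Omega$ be open. Their result gives subspaces of $A^2(\Omega)$ of dimension $\frac{n^d}{d!}\big(\int_O(dd^c\Phi)^d+o(1)\big)$ on which
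$$\int_O|f|^2e^{-2n\Phi}\ge\frac12\int_\Omega|f|^2e^{-2n\Phi}.$$
The statement is invariant under biholomorphisms, after multiplying $f$ by the Jacobian. It therefore applies to each component of our $\Omega$.

Fix a small $\eta>0$ and take $O=\{U<-1+\eta\}$. Richberg's approximation theorem in the bounded model, and continuity of the Monge–Ampère operator, give such a $\Phi$ with $|\Phi-U|\le\eta$ and $\int_O(dd^c\Phi)^d\ge\operatorname{Cap}-\eta$. Unit vectors of the resulting subspaces satisfy
$$\|f\|_{L^2(O)}\ge2^{-1/2}e^{-n(1+2\eta)}.$$

Choose $s$ with $s(1-\eta)>1+2\eta$. If a sequence of these unit vectors had $\|f\|_{L^2(E)}\le e^{-ns}$, Lemma A.1 would give $|f|\le e^{-ns(1-\eta)+o(n)}$ on $O$, a contradiction. Hence
$$\liminf_{n\to\infty} n^{-d}N(J,ns)\ge(\operatorname{Cap}-\eta)/d!.$$
Let $\eta\downarrow0$ and $s\downarrow1$.

**Upper bound.** Put $w=w_{s,\varepsilon}$ and $\mathfrak m(s,\varepsilon):=\int_E(dd^cw)^d$. Take a subspace of dimension $N(A_n,ns)$ on which $\|A_n\alpha\|_{L^2(E)}>e^{-ns}\|\alpha\|$, and let $W_n$ be its image. If $f=A_n\alpha\in W_n$ is normalized by $\max_E|f|=e^{-ns}$, then $\|\alpha\|\le|E|^{1/2}$. Thus Lemma A.1 applies uniformly to these functions.

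Fix open sets $E\subset O'\Subset O\Subset\Omega$ and a smooth $0\le\chi\le1$ that vanishes on $E$ and equals $1$ outside $O'$. By convolution, choose smooth psh functions $w_j\downarrow w$ near $\overline O$. Dini's theorem gives $\delta_j:=\max_E(w_j+s)+1/j\downarrow0$.

Fix $j$ and set $\Phi=w_j+3\delta_j\chi$. For large $n$, each normalized $f\in W_n$ satisfies $|f|\le e^{n(w_j+\delta_j)}$ on $O$. Consequently,
$$\int_{O\setminus O'}|f|^2e^{-2n\Phi}\le Ce^{-4n\delta_j},\qquad \int_O|f|^2e^{-2n\Phi}\ge c\,n^{-2d}e^{-2n\delta_j}.$$
The second bound is the submean inequality on a ball of radius $1/n$ about a maximum point of $|f|$ on $E$.

Summing over an orthonormal basis of $W_n$ in $L^2(O,e^{-2n\Phi})$ gives
$$(1-o(1))\dim W_n\le\int_{O'}B_n,\qquad B_n(z):=\sup_{0\ne f\in A^2(O)}\frac{|f(z)|^2e^{-2n\Phi(z)}}{\int_O|f|^2e^{-2n\Phi}}.$$
We apply the local Bergman estimate of Berman (2004), which follows from the submean inequality at scale $n^{-1/2}$. It states that $n^{-d}B_n$ is uniformly bounded on $O'$, and that pointwise
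$$\limsup_{n\to\infty} n^{-d}B_n\,dx\,dy\le(dd^c\Phi')^d/d!$$
for every smooth strictly psh $\Phi'$ with $dd^c\Phi'\ge dd^c\Phi$.

Take $\Phi'=w_j+C\delta_j|z|^2$, with $C$ depending only on $\chi$. These functions decrease to $w$ as $j\to\infty$. Fatou's lemma and Bedford–Taylor convergence yield
$$\limsup_{n\to\infty} n^{-d}\dim W_n\le\frac1{d!}\int_{\overline{O'}}(dd^cw)^d.$$
Now shrink $O'$ to $E$. For $\varepsilon=0$ we have $w=sU$, so $\mathfrak m(s,0)=s^d\operatorname{Cap}$.

**First variation.** Let $\Theta_\varepsilon:=\sum_{j=0}^{d-1}(dd^cw)^j\wedge(s\,dd^cU)^{d-1-j}$. The function $\chi_t\ge0$ equals $1+t$ on $E$ and is supported in the compact set $\{U\le t\}$. Integration by parts and $0\le w-sU\le\varepsilon H$ give
$$\begin{aligned}
(1+t)\big(\mathfrak m(s,\varepsilon)-\mathfrak m(s,0)\big)
&\le\int\chi_t\big[(dd^cw)^d-(s\,dd^cU)^d\big]\\
&=\int(w-sU)\,dd^c\chi_t\wedge\Theta_\varepsilon\\
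&\le\varepsilon\int_{\{U\le t\}}H\,dd^c\max\{U,t\}\wedge\Theta_\varepsilon .
\end{aligned}$$
As $\varepsilon\downarrow0$, $w\to sU$ uniformly. By (4), the last measure converges locally weakly to $d\,s^{d-1}\mu_t$. This proves (7). ∎

### A.4. Proof of Theorem 4.2

**Step 1: the upper bound.** In (G1) and (G2), $\operatorname{Re}\ell_k\ge c(1+|k|^2)$ on each compact subset of $D$. Hence
$$C_0(z)^2:=\sup_{k\in K}\int_{\tau_0}^\infty a(\tau)^2e^{v\cdot(x-k)/\kappa}e^{-\tau\operatorname{Re}\ell_k(z)}\,d\tau \tag{12}$$
is locally bounded on $D$. By Cauchy–Schwarz, $|R_p\alpha(z)|\le C_0(z)\|\alpha\|$ for every $p$. Apply Proposition 4.1(2) with $\varepsilon=0$.

In (G3), write $\ell_i=\ell_{k_i}$ and $R_i=R_{\delta_{k_i}}$. Then $R_i\alpha$ is a fixed bounded multiple of $f\circ\ell_i$, where $f(\zeta)=\int a(\tau)e^{-\tau\zeta}\alpha(\tau)\,d\tau$ is holomorphic on $\mathbb H$. Polar coordinates give $\|f\circ\ell_i\|_{L^2(E)}\le C\|f\|_{L^2(I_i)}$. Proposition 4.1(2) for $(I_i,\mathbb H)$ yields
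$$N(R_i,n)\le(c_i+o(1))\,n. \tag{13}$$
Since $G(p)\preceq\sum_iR_iR_i^*$, Weyl's inequality gives $N(R_p,n)\le\sum_iN(R_i,n+\log m)$.

**Step 2: a model operator.** Let $dk$ denote Lebesgue measure, or counting measure in (G3). Define
$$Sb:=\int_K\int_{\tau_0}^\infty e^{-\tau\ell_k}\,b(\tau,k)\,d\tau\,dk,\qquad S:L^2(\tau^{-1-3d/2}d\tau\,dk)\to L^2(E).$$
Put $Z_n=\{\tau(1+|k|^2)\le C_1n\}$. For $C_1$ and $n$ large, $\|S\mathbf 1_{Z_n^c}\|\le e^{-n}/2$.

On $Z_n$ we have $\tau=O(n)$ and $|k|=O(\sqrt n)$. Comparison with (2) gives $S\mathbf 1_{Z_n}=e^{-v\cdot x/(2\kappa)}R_{p^0}X_n$, where $X_n$ is a multiplication operator of norm $e^{O(\sqrt n)}$. Thus $N(S,n)\le N(R_{p^0},n+O(\sqrt n))$. It remains to prove
$$\liminf_{n\to\infty}n^{-d_*}N(S,n)\ge c_*. \tag{14}$$

We use the lemma of Douglas (1966): if a bounded operator $A$ has range contained in that of $S$, then $A=SX$ with $X$ bounded. In that case $N(A,n)\le N(S,n+O(1))$.

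**Step 3: convex regions.** Assume $0\in\operatorname{int}K$. Consider the tube
$$\mathcal T:=\Big\{(z,\zeta)\in\mathbb C^{d+1}:\ \operatorname{Re}\zeta>\sup_{k\in K}(2k\cdot x-|k|^2)=|x|^2-\operatorname{dist}(x,K)^2\Big\}.$$
It is convex, and its intersection with $\{\zeta=z^2\}$ is the graph over $\{|y|<\operatorname{dist}(x,K)\}$.

Let $f\in A^2(D)$, extended by zero to any remaining components. We use the Ohsawa–Takegoshi theorem in the form of Ohsawa (1988). On a pseudoconvex domain, it extends each square-integrable holomorphic function on the slice $\{\zeta'=0\}$ to a holomorphic $F$ with $F/(1+|\zeta'|^2)\in L^2$. In the volume-preserving coordinates $(z,\zeta')=(z,\zeta-z^2)$, this gives a holomorphic $F$ on $\mathcal T$ with
$$F(z,z^2)=f(z),\qquad \frac{F}{1+|\zeta-z^2|^2}\in L^2(\mathcal T).$$

Choose affinely independent points $k^{(0)},\dots,k^{(d)}\in K$ and put
$$P(z,\zeta):=\prod_{l=0}^d\big(1+\zeta-2k^{(l)}\cdot z+|k^{(l)}|^2\big).$$
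Each factor has real part greater than $1$ on $\mathcal T$, and the factors form affine coordinates on $\mathbb C^{d+1}$. Hence $|P|\ge c(1+|z|+|\zeta|)$. Also $\operatorname{Re}\zeta>0$ on $\mathcal T$. Therefore both $P^{-4}F$ and $F_1:=e^{-\tau_0\zeta}P^{-4}F$ belong to $A^2(\mathcal T)$.

The Paley–Wiener theorem for Bergman spaces of tubes (Genchev, 1986) gives
$$F_1(z,\zeta)=\iint e^{-\tau\zeta+2\xi\cdot z}\widehat F_1(\tau,\xi)\,d\tau\,d\xi,\qquad \iint|\widehat F_1|^2I\,d\tau\,d\xi<\infty.$$
Here $I(\tau,\xi)$ is the integral of $e^{-2\tau\operatorname{Re}\zeta+4\xi\cdot x}$ over the base of $\mathcal T$. It is infinite for $\tau\le0$. For $\tau>0$,
$$I(\tau,\tau k)=\frac{e^{2\tau|k|^2}}{2\tau}\int_{\mathbb R^d}e^{-2\tau(|x-k|^2-\operatorname{dist}(x,K)^2)}dx\ \ge\ c\,\tau^{-1-d/2}e^{2\tau|k|^2}. \tag{15}$$

Suppose $k\notin K$. Convexity gives a unit vector $\mathbf e$ and $\delta>0$ with $\operatorname{dist}(x,K)\ge\mathbf e\cdot(x-k)+\delta$ for all $x$. The integrand in (15) is then at least $1$ on $\{|x-k|\le\mathbf e\cdot(x-k)+\delta\}$, which has infinite volume. Thus $\widehat F_1$ vanishes almost everywhere outside $\{\xi/\tau\in K\}$. It also vanishes for $\tau\le\tau_0$, because it is the translate by $\tau_0$ of the density of $P^{-4}F$.

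Set $b(\tau,k):=\tau^de^{\tau|k|^2}\widehat F_1(\tau,\tau k)$. By (15), $b$ lies in the domain of $S$, and
$$Sb(x)=F_1(x,x^2)=e^{-\tau_0|x|^2}P(x,x^2)^{-4}f(x)\qquad(x\in E).$$
The multiplier of $f$ is continuous and nonzero on $E$. Douglas' lemma and Proposition 4.1(1) prove (14).

**Step 4: shells.** Let $1<\rho'<\rho<R_1$ and $f\in A^2(\rho D)$. We use Theorem 1 of Strohmaier and Waters (2022). It states that every function holomorphic near $\rho'\overline D$ is, at any prescribed positive time, the value of a solution $\theta\in H^{1,1/2}$ of $\partial_t\theta=\Delta\theta$ in $\{|x|<\rho'\}$ with zero initial data.

Take the time $\kappa T$. Multiply $\theta$ by a cutoff equal to $1$ on the unit ball and supported in $\{|x|<\rho'\}$. The product solves the heat equation on $\mathbb R^d$ with an $L^2$ source supported in $K$. Duhamel's formula gives $f|_E=Sb$ with $\iint|b|^2\tau^{2-d}d\tau\,dk<\infty$, so $b$ lies in the domain of $S$. Hence the left side of (14) is at least $\operatorname{Cap}(E,\rho D)/d!$.

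For a large $C$, we have $U\ge C(|x|+|y|-1)$ on $D$. Extending $U$ by the right side outside $D$ gives a psh function on $\mathbb C^d$. The extremal function $U_\rho$ of $(E,\rho D)$ therefore satisfies $U-C(\rho-1)\le U_\rho\le U$ on $D$. Thus $\operatorname{Cap}(E,\rho D)\to\operatorname{Cap}(E,D)$ as $\rho\downarrow1$, which proves (14).

**Step 5: point actuators.** Define $A:A^2(\mathbb H)^m\to L^2(E)$ by
$$Af:=\sum_jh_j\circ\ell_j,\qquad h_j(\zeta):=e^{-\tau_0\zeta}f_j(\zeta).$$
Every function in $A^2(\mathbb H)$ is the Laplace transform of an element of $L^2((0,\infty),d\tau/\tau)$. Hence the range of $A$ lies in that of $S$. We must show that the $m$ radial terms cannot substantially cancel. We use Abel's elimination method for functional equations.

Fix $i$. For $j\ne i$, choose a skew-symmetric matrix $\Sigma_j$ with $\Sigma_j(k_i-k_j)\ne0$, which is possible since $d\ge2$. Put $X_j=\Sigma_j(x-k_j)\cdot\nabla$. Then $X_j\ell_j=0$ and $X_j\ell_i\not\equiv0$.

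The field $X_j$ preserves the polynomials of any given maximal degree. If $\Xi$ is its monic characteristic polynomial on that space, then $\Xi(X_j)$ annihilates every expression $\sum_lP_l\cdot(h^{(l)}\circ\ell_j)$ with coefficients $P_l$ in the space. It preserves the form of such expressions for the other indices. For the index $i$, it multiplies the coefficient of the highest derivative by a power of $X_j\ell_i$.

Eliminating the indices $j\ne i$ in turn gives a differential operator $\mathcal L_i$ with polynomial coefficients such that
$$\mathcal L_i(Af)=\sum_{l=0}^{l_0}P_l\cdot(h_i^{(l)}\circ\ell_i),\qquad P_{l_0}\not\equiv0. \tag{16}$$

A polynomial vanishing on an open part of a sphere vanishes on the whole sphere. For $P_{l_0}$ this can happen on only finitely many spheres $\{\ell_i=\zeta\}$. Since $\operatorname{int}E$ is connected and dense in $E$, every other $\zeta\in\operatorname{int}I_i$ equals $\ell_i(x)$ for some $x\in\operatorname{int}E$ with $P_{l_0}(x)\ne0$. Along a short radial segment through $x$, identity (16) is a nonsingular linear differential equation for $h_i$ near $\zeta$.

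Let $I_i'\subset\operatorname{int}I_i$ be a finite union of compact intervals avoiding the exceptional values. Cover it by finitely many intervals of the kind just described, and require the Cauchy data of $h_i$ to vanish at one point of each. Doing this for every $i$ defines a subspace $\mathcal X$ of finite codimension. Gronwall's inequality gives
$$\max_{I_i'}|f_i|\le C\max_E|\mathcal L_i(Af)|\qquad(f\in\mathcal X).$$

Suppose unit vectors $f=f^{(n)}\in\mathcal X$ satisfy $\|Af\|\le e^{-n}$. Apply Lemma A.1 on the components meeting $E$ of $\{|z|<R,\ \operatorname{Re}\ell_j>0\text{ for all }j\}$, with $R$ large. Together with Cauchy's estimates, it gives
$$\max_{I_i'}|f_i|\le e^{-(1-o(1))n}\qquad(i=1,\dots,m). \tag{17}$$

Fix $\eta\in(0,1)$. Proposition 4.1(1) gives subspaces $W_i\subset A^2(\mathbb H)$ of dimension at least $(1-\eta)n\operatorname{Cap}(I_i',\mathbb H)-o(n)$ on which $\|f_i\|_{L^2(I_i')}>e^{-(1-\eta)n}\|f_i\|$. By (17), for large $n$ we have $\|Af\|>e^{-n}\|f\|$ on $\mathcal X\cap\bigoplus_iW_i$. Therefore
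$$\liminf_{n\to\infty}n^{-1}N(A,n)\ge(1-\eta)\sum_i\operatorname{Cap}(I_i',\mathbb H).$$
Let $\eta\downarrow0$, and let $I_i'$ increase to $I_i$ minus a finite set. Finite sets are polar, so the right side tends to $c_*$. This proves (14). ∎

### A.5. Proof of Lemma 4.3

Write $n=n_r$ and $A=R_{p_r}e^{n\varepsilon\psi_r}$. The bound on $M$ follows from $N(A,ns)\le N(R_{p_r},n(s+\varepsilon))$ and (8).

Let $\mathbf c_1,\dots,\mathbf c_r$ be an orthonormal basis of $V_r$. By the Cauchy–Binet formula, the determinant on $V_r$ of the Gramian of $R_{p_r}e^{\sigma\psi_r}$ is
$$\frac1{r!}\int\big|\det\langle g_{\tau_i,k_i},\mathbf c_j\rangle\big|^2\prod_{i=1}^re^{2\sigma\psi_r(\tau_i,k_i)}\,d\tau_i\,dp_r(k_i).$$
Its logarithm is convex in $\sigma$, with derivative $2r\int\psi_r\,d\beta_r$ at $0$.

Take $\sigma=n\varepsilon$, and let $\sigma_j(A)$ be the singular values of $A$. Then
$$\begin{aligned}
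\tfrac12\log\det G_{V_r}(p_r)+rn\varepsilon\int\psi_r\,d\beta_r
&\le\sum_{j\le r}\log\sigma_j(A)\\
&\le-rn+\sum_j\big(n+\log\sigma_j(A)\big)_+\\
&=-rn+n\int_{-\infty}^1N(A,ns)\,ds.
\end{aligned}$$
The functions $r^{-1}N(A,ns)$ are uniformly bounded for $s\le1$ and vanish for $s<-\varepsilon-O(1/n)$. Divide by $rn$ and use (9), (10), and Fatou's lemma. Since $1-d_*/(d_*+1)=\int_0^1s^{d_*}ds$, this gives (11). ∎

### A.6. Proof of Theorem 4.4

Part 2 follows from part 1 and Proposition 2.2. The sequences in part 3 are efficient by comparison with $p^0$. We prove part 1, writing $n=n_r$.

**Point actuators.** Take $\psi_r=\mathbf 1_{\{k=k_i\}}$. Weyl's inequality and (13) give $M(s)\le s+\varepsilon c_i/c_*$ for $s>0$. Divide (11) by $\varepsilon$ and let $\varepsilon\downarrow0$ to obtain
$$\limsup_r\beta_r(k=k_i)\le c_i/c_*.$$
The numbers $\beta_r(k=k_i)$ sum to one, as do the $c_i/c_*$, so convergence follows.

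From now on assume (G1) or (G2).

**Step 1: small values of $\tau$ carry little leverage.** Fix $\eta>0$ and let $E\subset\{|x|\le R_0\}$. By (2), $|g_{\tau,k}(z)|\le C\tau^{d/2-1}e^{\tau|y|^2}$ uniformly in $k$. Thus $R_p\mathbf 1_{\{\tau<\delta n\}}\alpha$ is entire, and for large $n$ it is bounded by $e^{2n}\|\alpha\|$ on $|z|\le\delta^{-1/2}$.

If $\delta$ is small enough, its Taylor polynomial of degree less than $\eta n$ approximates it on $E$ within
$$2e^{2n}(R_0\sqrt\delta)^{\eta n}\|\alpha\|\le e^{-3n}\|\alpha\|.$$

Take $\psi_r=\mathbf 1_{\{\tau<\delta n\}}$ and $\varepsilon=1$. Then $R_{p_r}e^{n\psi_r}-R_{p_r}$ is the sum of an operator of rank at most $(\eta n+1)^d$ and one of norm at most $e^{-2n}$. By (8), $M(s)\le s_+^d+\eta^d/c_*$ for $s\le1$. Since $\eta$ is arbitrary, (11) gives
$$\lim_{\delta\downarrow0}\ \limsup_r\ \beta_r(\tau<\delta n)=0. \tag{18}$$

**Step 2: transferring a test function from $K$ to $D$.** Let $\varphi:K\to[0,1]$ be uniformly continuous and fix $\eta>0$. We claim that, for $B$ large,
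$$\varphi(k)-\varphi(k')\le\eta+\eta L(z)+B\operatorname{Re}(\ell_k+\ell_{k'})(z)\qquad(k,k'\in K,\ z\in\overline D). \tag{19}$$

In (G1), the midpoint of $k$ and $k'$ lies in $K$. Hence
$$\operatorname{Re}(\ell_k+\ell_{k'})=2\operatorname{Re}\ell_{(k+k')/2}+\tfrac12|k-k'|^2\ge\tfrac12|k-k'|^2,$$
and (19) follows from uniform continuity.

In (G2), it suffices to consider the compact set of triples with $\eta L(z)\le1$ and $\varphi(k)-\varphi(k')\ge\eta$. If $\operatorname{Re}(\ell_k+\ell_{k'})$ vanished at such a triple, then $z\in\partial D$ and $x$ would have two nearest points in $K$. This forces $x=0$ and $L(z)=\infty$, which is excluded. Compactness gives (19).

Define
$$H:=\min\Big\{1,\ \eta+\eta L+\inf_{k'\in K}\big(\varphi(k')+B\operatorname{Re}\ell_{k'}\big)\Big\}.$$
This function is continuous on $\overline D$ with values in $[0,1]$. It is an infimum of pluriharmonic functions, so $-H$ is psh on $D$. By (19), and because $\operatorname{Re}\ell_{\Pi(z)}(z)=0$ on $\partial D$,
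$$\varphi(k)-B\operatorname{Re}\ell_k\le H\ \text{ on }D,\qquad H\le\varphi\circ\Pi+\eta(1+L)\ \text{ on }\partial D. \tag{20}$$

**Step 3: increasing the gains.** Fix $\delta>0$ and take $\psi_r=\varphi(k)\mathbf 1_{\{\tau\ge\delta n\}}$. For $0<\varepsilon\le\delta/(2B)$, the first inequality in (20) and $H\ge0$ give
$$2n\varepsilon\psi_r(\tau,k)-\tau\operatorname{Re}\ell_k(z)\le2n\varepsilon H(z)\qquad(z\in D).$$
By Cauchy–Schwarz and (12),
$$|R_{p_r}e^{n\varepsilon\psi_r}\alpha(z)|\le C_0(z)e^{n\varepsilon H(z)}\|\alpha\|.$$
Proposition 4.1(2) now gives $M(s)\le\mathfrak m(s,\varepsilon)/\operatorname{Cap}$ for $s>0$.

Divide (11) by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $M(s)\le(s+\varepsilon)^d$, the integral over $[-\varepsilon,0]$ contributes nothing, and Fatou's lemma applies on $[0,1]$. Using (7) and $\int_0^1d\,s^{d-1}ds=1$, we obtain
$$\limsup_r\int_{\{\tau\ge\delta n\}}\varphi\,d\beta_r\le\frac1{(1+t)\operatorname{Cap}}\int H\,d\mu_t.$$

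Let $t\uparrow0$ along the sequence defining $\mu$. By (20), the limit of the right side is at most
$$\int\varphi\,d\nu+\eta\int(1+L)\,d\mu.$$
Now let $\delta\downarrow0$ using (18), and then let $\eta\downarrow0$. This gives $\limsup_r\int\varphi\,d\beta_r\le\int\varphi\,d\nu$. The same bound for $1-\varphi$ proves convergence. Bounded uniformly continuous functions determine weak convergence, so the proof is complete. ∎

### A.7. Proof of Corollary 4.5

Write $n=n_r$. For a unit vector $f\in L^2(E)$, put $F(\tau,k)=\langle g_{\tau,k},f\rangle$. Choose $C_1$ so that $\int_{C_1n}^\infty|F|^2d\tau\le e^{-5n}$ for all $k\in K$ and large $n$.

For $\tau\le C_1n$, the function $F(\tau,\cdot)$ is entire and bounded by $e^{O(n)}$ on any fixed complex ball. It is therefore within $e^{-3n}$ on $K$ of a polynomial of degree $O(n)$.

Markov's inequality on a convex body (Wilhelmsen, 1974) gives $\max_K|\nabla P|\le C(\deg P)^2\max_K|P|$. Since $K_r$ has covering radius $o(n^{-2})$, it contains a subset of $n^{O(1)}$ points on which each polynomial of the relevant degree attains at least half its maximum modulus over $K$. For the uniform allocation $p_r'$ on this subset,
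$$G(p^0)\preceq n^{O(1)}G(p_r')+e^{-4n}I.$$

Since $\lambda_r(p^0)=e^{-2n+o(n)}$, the last term can be absorbed on $V_r^0$. Thus $(V_r^0,p_r')$ is efficient, and so is the sequence of maximizers over $\mathcal P(K_r)$. The variation used in Proposition 2.2 preserves supports, so each maximizer equals its leverage marginal. Apply Theorem 4.4(1). ∎

### A.8. Proof of Proposition 5.1

Here $D=\{|y|<x_1\}$. Write $z=(z_1,z')$ and $W=z_1^2+z'^2/2$. The coordinates $(W,z')$ identify $D$ with the Siegel domain $\{\operatorname{Re}W>|z'|^2/2\}$. The Cayley transform
$$\zeta_1=\frac{W-h^2}{W+h^2},\qquad\zeta'=\frac{\sqrt2\,h\,z'}{W+h^2}$$
maps it onto the unit ball. It sends $(h,0)$ to $0$ and real points to real points. The image of $E_\epsilon$ therefore contains a real ball of radius $c\epsilon$ about $0$ and lies in $\{|\zeta|\le C\epsilon\}$.

Let $U_\epsilon(\zeta)$ be the extremal function in these coordinates. Along any sequence $\epsilon\downarrow0$, the regularized upper limit of $U_\epsilon(\epsilon\,\cdot)$ is bounded and psh on $\mathbb C^d$, hence constant. The constant is $-1$, because the functions equal $-1$ on a fixed real ball. Hartogs' lemma gives $U_\epsilon\le-1+o(1)$ on $|\zeta|\le\epsilon$.

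The definition of $U_\epsilon$ and the maximum principle on complex lines through $0$ now yield
$$\frac{\log|\zeta|}{\log(1/(C\epsilon))}\le U_\epsilon(\zeta)\le(1-o(1))\frac{\log|\zeta|}{\log(1/\epsilon)}\qquad(\epsilon\le|\zeta|<1).$$

We use the comparison theorem of Demailly (1987, Section 3). If negative continuous psh exhaustions $U_1,U_2$ of finite Monge–Ampère mass satisfy $U_1/U_2\le\lambda$ near the boundary, then their boundary measures satisfy $\mu_{U_1}\le\lambda^d\mu_{U_2}$. The boundary measure of $\log|\zeta|$ is the normalized surface measure $\varsigma$. Thus the normalized boundary measure of $U_\epsilon$ lies between $(1-o(1))\varsigma$ and $(1+o(1))\varsigma$.

The projection $\Pi$ is given by $k'=\operatorname{Re}\big(\sqrt2\,h\,\zeta'/(1-\zeta_1)\big)$, which is continuous except at one boundary point. Hence $\nu_\epsilon\to\Pi_*\varsigma$ in total variation. In Siegel coordinates, $\varsigma$ is proportional to
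$$|W+h^2|^{-2d}\,d(\operatorname{Im}W)\,dx'\,dy',\qquad\operatorname{Re}W=|z'|^2/2.$$
Integration over $\operatorname{Im}W$ gives a multiple of $(2h^2+|x'|^2+|y'|^2)^{1-2d}$. Integration over $y'\in\mathbb R^{d-1}$ then gives a multiple of $(2h^2+|x'|^2)^{-(3d-1)/2}$. ∎
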